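\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\renewcommand{\phi}{\varphi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{One Logarithm Is the Price of $\phi$-Mixing: Rademacher and Neural Network Generalization Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
For non-stationary $\phi$-mixing data, we bound the generalization gap of every bounded loss class by $O(\log n)$ times its Rademacher complexity, plus the usual confidence and drift terms. The complexity may be computed either on the observed sequence or on an independent sample, and in the second case the factor $\log n$ is optimal. A logarithmic mixing rate suffices. For feed-forward neural networks we obtain a margin bound whose complexity term is of order $1/n$, up to logarithms, when the training loss vanishes.
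\end{abstract}

\section{Introduction}

A generalization bound controls the difference between the expected loss and the training loss of a predictor. For independent data, this difference is at most twice the Rademacher complexity of the loss class plus a confidence term \cite{BM02}. Many guarantees for deep networks, including the spectrally normalized bound of Bartlett, Foster and Telgarsky \cite{BFT}, are obtained by estimating that complexity.

For dependent data, the standard method replaces distant blocks of observations by independent ones \cite{Yu,MR,KM}. When the mixing coefficients decay polynomially, the blocks must be long and the resulting Rademacher bounds lose a power of the sample size $n$. Recent work on deep regression assumes fast mixing, for example exponential $\beta$-mixing \cite{KKM} or, in the $\phi$-mixing case, $\sum_k\sqrt{\phi(k)}<\infty$ \cite{KO}.

Do, Nguyen and Ho \cite{DNH} state that the classical Rademacher bound holds for non-stationary $\phi$-mixing data with the same factor $2$. They deduce a network bound of order $n^{-1/2}$, up to logarithms, when $\phi(k)=O(1/k)$. Their symmetrization step exchanges single observations with those of an independent copy of the sequence. This changes the joint law of dependent data, and we show below that their general inequality is false.

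In this paper we determine the correct cost of $\phi$-mixing relative to independence: it is one factor of $\log n$. The upper bound holds for every bounded loss class, requires neither stationarity nor a Markov property, and allows rates as slow as $\phi(k)=O((\log k)^{-2-\epsilon})$. It also holds with the empirical Rademacher complexity of the observed sequence. The main new tool is a randomized partition of the sample into $O(\log n)$ parts, each of which can be imitated by attaching random signs to a second mixing sequence. We then apply the method to feed-forward networks and obtain fast rates.

\section{Setting and main results}

\noindent\textbf{Setting:}
We observe $Z_i=(X_i,Y_i)$, $1\le i\le n$, in a standard Borel space, with $n\ge2$. Let $P_i$ be the law of $Z_i$ and $\Pi$ the law of the test data. Put
\[
\mu_i=\sup_A|P_i(A)-\Pi(A)|,\qquad \bar\mu=\frac1n\sum_{i=1}^n\mu_i .
\]
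We write $P_if=\E f(Z_i)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\begin{definition}
For $k<n$, let $\phi(k)$ be the supremum of $|\Pb(A\mid B)-\Pb(A)|$ over all $t$, all $A\in\sigma(Z_{t+k},\dots,Z_n)$ and all non-null $B\in\sigma(Z_1,\dots,Z_t)$. Set $\phi(k)=0$ for $k\ge n$. Define
\[
\tau=\min\{k\ge1:\phi(k)\le 1/4\},\qquad
\kappa=\exp\Big(5\sum_{j\ge0}\sqrt{\phi(2^j\tau)}\Big).
\]
\end{definition}

If $\phi(k)=O((\log k)^{-2-\epsilon})$ for some $\epsilon>0$, then $\tau$ and $\kappa$ are bounded independently of $n$. This covers every polynomial rate.

For networks we use the notation of \cite{DNH}. The data lie in $\mathbb R^d\times\{1,\dots,K\}$ and
\[
F_{\mathcal A}(x)=\sigma_L(A_L\sigma_{L-1}(\cdots\sigma_1(A_1x)\cdots)).
\]
The architecture is fixed, all dimensions are at most $W$, and $\sigma_i$ is $p_i$-Lipschitz with $\sigma_i(0)=0$. The margin at $(x,y)$ is $F_{\mathcal A}(x)_y-\max_{j\ne y}F_{\mathcal A}(x)_j$. The ramp loss at scale $\gamma$ equals $1$ for margins at most $0$, equals $0$ for margins at least $\gamma$, and is linear in between. Let $\widehat{\mathcal L}_\gamma(F_{\mathcal A})$ be its sample average, and let $\operatorname{err}(F_{\mathcal A})$ be the misclassification probability under $\Pi$. With $\|\cdot\|_S$ the spectral norm and $\|A^T\|_{2,1}$ the sum of the Euclidean norms of the rows of $A$, set
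\[
T_{\mathcal A}=\Big(\prod_{i=1}^Lp_i\|A_i\|_S\Big)\Big(\sum_{i=1}^L\big(\|A_i^T\|_{2,1}/\|A_i\|_S\big)^{2/3}\Big)^{3/2}.
\]

\noindent\textbf{Main results:}
We begin with an arbitrary hypothesis space $\mathcal H$ and a loss $\ell$ with values in $[0,1]$. Let $\F_\ell=\{(x,y)\mapsto\ell(h(x),y):h\in\mathcal H\}$. For measurability, we assume that every member of $\F_\ell$ is a pointwise limit of a sequence from a fixed countable subclass.

\begin{definition}
Let $\eps_1,\dots,\eps_n$ be independent uniform signs, independent of the data. The empirical Rademacher complexity of a class $\F$ is
\[
\Rad_Z(\F)=\frac1n\,\E_\eps\sup_{f\in\F}\sum_{i=1}^n\eps_if(Z_i).
\]
We put $\Rad^{\rm ind}_n(\F)=\E\,\Rad_{Z^*}(\F)$, where the $Z_i^*\sim P_i$ are independent.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
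\begin{multline*}
\Big|\E_{\Pi}\,\ell(h(X),Y)-\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i)\Big|\\
\le C(\kappa+\log n)\min\big\{\sqrt\tau\,\Rad_Z(\F_\ell),\ \tau\,\Rad_n^{\rm ind}(\F_\ell)\big\}
+\bar\mu+C\kappa\sqrt{\frac{\tau\log(2/\delta)}n}.
\end{multline*}
\end{theorem}

The factor $\sqrt\tau$ in front of $\Rad_Z$ and the factor $\tau\log n$ in front of $\Rad_n^{\rm ind}$ are both necessary.

\begin{theorem}\label{thm:lower}
Fix an integer $s\ge2$ and write $\operatorname{gap}(\F)=\sup_{f\in\F}\big(\Pi f-\frac1n\sum_if(Z_i)\big)$. There are sequences with all marginals equal to $\Pi$, and finite classes $\F_n$ of $\{0,1\}$-valued losses, of each of the following two kinds.
\begin{enumerate}
\item[(a)] For every multiple $n$ of $s$, we have $\phi(s)=0$, $\tau=s$, $\kappa=1$, and
\[
\operatorname{gap}(\F_n)\ge1-n^{-3},\qquad \Rad_Z(\F_n)\le\frac1{2\sqrt\tau}.
\]
\item[(b)] We have $\phi(k)=(1-1/s)^k$ for $k<n$, $\kappa\le C$, and with probability tending to one as $n\to\infty$,
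\[
\operatorname{gap}(\F_n)\ge c\,\tau\log n\,\big(\Rad_n^{\rm ind}(\F_n)+n^{-1/4}\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{DNH}, with the normalization by $1/n$ used in its proof, asserts that
\[
\operatorname{gap}(\F_\ell)\le2\Rad_Z(\F_\ell)+\bar\mu+3\Big(1+2\sum_{k\le n}\phi(k)\Big)\sqrt{\frac{\log(2/\delta)}{2n}}
\]
with probability at least $1-\delta$. Theorem \ref{thm:lower}(a) contradicts this for $s=2$ and large $n$. Theorem \ref{thm:main} gives a valid replacement and also removes the sum $\sum_k\phi(k)$. For $\phi(k)\asymp k^{-1/2}$, the confidence term above does not tend to zero, whereas ours is $O(n^{-1/2})$.
\end{remark}

\begin{remark}
The Rademacher bounds of \cite{MR,KM} use one point per block and pay one mixing coefficient per block in the failure probability. For $\phi(k)\asymp1/k$, this leaves about $\sqrt n$ effective observations. The PAC-Bayesian bounds of \cite{ACN} have rate $n^{-r/(1+2r)}$ for coefficients of order $k^{-r}$. Deb and Mukherjee \cite{DM} treat slow mixing through bracketing entropy, which Rademacher complexity does not control. Maurer's data-dependent bound \cite{Mau} contains an additive mixing coefficient and is aimed at low-dimensional data. These works allow weaker notions of mixing than ours. Our gain comes from the fact that $\phi$ controls the entire future given any past.
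\end{remark}

For the network bound, put $\lambda(a)=\log(2+L|\log a|)$ and $B=\max_i\|X_i\|_2$. The cost of uniformity over all scales is the doubly logarithmic quantity
\[
\Gamma=\log(2/\delta)+\lambda(\gamma)+\lambda(B)+\sum_{i=1}^L\big(\lambda(\|A_i\|_S)+\lambda(\|A_i^T\|_{2,1})\big).
\]
The bounds are read as vacuous if an argument of $\lambda$ is zero.

\begin{theorem}\label{thm:nn}
With probability at least $1-\delta$, the following two inequalities hold for every $\gamma>0$ and every network $F_{\mathcal A}$. First,
\begin{multline}\label{eq:slow}
\operatorname{err}(F_{\mathcal A})\le\widehat{\mathcal L}_\gamma(F_{\mathcal A})+\bar\mu+C\kappa\sqrt{\frac{\tau\Gamma}n}\\
+C\sqrt\tau(\kappa+\log n)\frac{\sqrt{\sum_i\|X_i\|_2^2}}{n\gamma}\,T_{\mathcal A}\log(2W)\log n .
\end{multline}
Second,
\begin{equation}\label{eq:fast}
\operatorname{err}(F_{\mathcal A})\le\widehat{\mathcal L}_\gamma(F_{\mathcal A})+\bar\mu+C\sqrt{\widehat{\mathcal L}_\gamma(F_{\mathcal A})\,\zeta}+C\zeta,
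\end{equation}
where
\[
\zeta=\frac{\tau\kappa^2\log^9n}{n}\Big(\frac{B^2T_{\mathcal A}^2\log^2(2W)}{\gamma^2}+\Gamma\Big).
\]
\end{theorem}

\begin{remark}
Inequality \eqref{eq:slow} has the form claimed in Theorem 2 of \cite{DNH}, with one more logarithm in the complexity term and one fewer in the confidence term. It replaces the assumption $\phi(k)=O(1/k)$ by a logarithmic rate. Inequality \eqref{eq:fast} improves the rate itself. For bounded inputs, bounded $T_{\mathcal A}/\gamma$ and zero training loss, the error is $\bar\mu+O(\log^9n/n)$. Rates of this type were known for independent data \cite{SST}. The fast rates for $\phi$-mixing least squares in \cite{AW} rest on Samson's inequality \cite{Sam} and assume $\sum_k\sqrt{\phi(k)}<\infty$.
\end{remark}

\section{Proofs of main theorems}

We work with the unnormalized quantities
\[
R_Z(\F)=\E_\eps\sup_{f\in\F}\sum_i\eps_if(Z_i),\qquad \Gb(f)=\sum_i\big(f(Z_i)-P_if\big).
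\]
We use two standard facts \cite[Chapter 4]{LT}. By the contraction principle, $R_Z$ does not increase when a $1$-Lipschitz map is applied to each coordinate. By the sub-Gaussian concentration of Rademacher suprema, if $\G$ is a union of $N$ classes $\G_k$, then
\begin{equation}\label{eq:union}
R_Z(\G)\le\max_kR_Z(\G_k)+C\Big(\log N\cdot\sup_{g\in\G}\sum_ig(Z_i)^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

In Lemmas \ref{lem:var}--\ref{lem:core}, $Z$ and $Z'$ are sequences with the same marginals $P_i$, \emph{each satisfying $\phi(1)\le1/4$}. The constant $\kappa$ refers to $Z$. All classes are finite. Functions may depend on the index $i$, which we regard as part of the observation. We may attach independent auxiliary random variables to each observation, since this does not change $\phi$.

Two observations are used repeatedly.
\begin{itemize}
\item[(M)] Given the past up to a stopping time, on the event that this time equals $t$, the law of $(Z_{t+1},\dots,Z_n)$ is within $1/4$ in total variation of its unconditional law.
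\item[(T)] Suppose stopping times divide $\{1,\dots,n\}$ into $N$ consecutive trials. Each trial is declared good or bad when it ends, and is good with probability at least $1/4$ given the past at its start. Then $\E\exp(N/7-N_{\rm good})\le1$.
\end{itemize}
Property (M) follows from the definition of $\phi(1)$. Property (T) is the supermartingale inequality, because $e^{1/7}\big(1-(1-e^{-1})/4\big)<1$. Stopping-time arguments of this kind are classical for $\phi$-mixing sums; see \cite{Pel}.

The first lemma is the variance bound of Ibragimov and Utev \cite{Ibr75,Ute}, in the explicit form that we need.

\begin{lemma}\label{lem:var}
For every interval $I$ and bounded $g$, we have $\operatorname{Var}\big(\sum_{i\in I}g(Z_i)\big)\le C\kappa^2\sum_{i\in I}P_ig^2$.
\end{lemma}

\begin{proof}
Put $\xi_i=g(Z_i)-P_ig$. Let $v(m)$ be the best constant in
\[
\Big\|\sum_{i\in I}\xi_i\Big\|_2\le v(m)\Big(\sum_{i\in I}\E\xi_i^2\Big)^{1/2}
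\]
over all $g$ and all intervals $I$ contained in a real interval $(a,a+m]$. Then $v(4)\le2$.

For $m\ge4$, the middle half of $(a,a+m]$ contains at least $\sqrt m/4$ disjoint half-open windows of length $\sqrt m$. One of them carries at most a fraction $4/\sqrt m$ of $\sum_I\E\xi_i^2$. This window and the parts to its left and right each have length at most $3m/4$. By Ibragimov's covariance inequality \cite{Ibr62}, the left and right sums have correlation at most $2\phi(\lceil\sqrt m\,\rceil)^{1/2}$. Hence
\[
v(m)\le v(3m/4)\big(1+\phi(\lceil\sqrt m\,\rceil)^{1/2}+2m^{-1/4}\big).
\]
Iterate along $m_j=4(4/3)^j$ and use $\sqrt{m_j}\ge2^{\lfloor j/5\rfloor}$.
\end{proof}

The next lemma is a Bernstein inequality. Its hypothesis always holds with $\kappa_0=C\kappa$, and it holds with $\kappa_0=1$ for uncorrelated summands.

\begin{lemma}\label{lem:bern}
Let $|g|\le b$, $\sum_iP_ig^2\le\sigma^2$ and $\kappa_0\ge1$. Suppose $\operatorname{Var}(\sum_Ig(Z_i))\le\kappa_0^2\sum_IP_ig^2$ for all intervals $I$. Then for $y\ge1$,
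\[
\Pb\big(|\Gb(g)|>C\kappa_0(\sigma\sqrt y+by)\big)\le e^{-y}.
\]
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Divide time into pieces, closing a piece once its sum of $P_ig^2$ reaches $\sigma^2/y$. There are at most $y+1$ pieces. Let $a=4\kappa_0(\sigma/\sqrt y+b)$. By Chebyshev's inequality, the centered sum over a subinterval of a piece exceeds $a$ in absolute value with probability at most $1/16$.

Fix such a subinterval, and let $p$ be the probability that one of its centered partial sums exceeds $2a$ in absolute value. Stop at the first such time. By (M), the remaining sum is at most $a$ in absolute value with conditional probability at least $11/16$, and then the total exceeds $a$. Thus $p\le1/11$.

Now divide each piece into trials. End a trial as bad when its centered sum exceeds $2a$ in absolute value, and as good if the piece ends without this happening. By (M), a trial is bad with conditional probability at most $1/11+1/4$. There are at most $y+1$ good trials, so (T) gives $N\le7(2y+1)$ with probability at least $1-e^{-y}$. Each trial contributes at most $2a+2b$ in absolute value.
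\end{proof}

We also need estimates for functions that occasionally change in response to the data. A \emph{plan} made at time $t$ is a list of $[0,1]$-valued functions $w_{t+1},\dots,w_n$, chosen measurably from the past up to $t$. A \emph{switching rule} starts with a deterministic plan and replaces it by a new plan at certain stopping times. Let $r$ be the random number of switches and $w_i$ the function actually used at time $i$. Put
\[
S=\sum_iw_i(Z_i),\qquad M=\sum_i\int w_i\,dP_i .
\]
We call $\int w_i\,dP_i$ the \emph{mass} at time $i$.

\begin{lemma}\label{lem:switch}
With $C_0=300$, every switching rule satisfies
\[
\E\exp(M/C_0-S-r-1)\le1,\qquad \E\exp(S/C_0-M-r-1)\le1 .
\]
\end{lemma}

\begin{proof}
First consider deterministic functions on an interval of total mass at least $8$. We claim that their observed sum reaches $1$ with probability $p\ge1/2$. Start a counter at zero and reset it whenever the accumulated sum reaches $1$. By (M), there are at least $k$ resets with probability at most $(p+1/4)^k$. If $p<1/2$, the expected number of resets is at most $3$. The expected sum is then at most $2\cdot3+1<8$, a contradiction.

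For a switching rule, divide time into pieces. End a piece when its mass reaches $8$, when a switch occurs, or at time $n$. Each piece has mass at most $9$, and there are at most $M/8+r+1$ pieces.

For the first inequality, the trials are the pieces. A piece is good if it contributes at least $1$ to $S$, or ends at a switch or at time $n$. By the claim and (M), applied to the plan in force at its start, it is good with conditional probability at least $1/4$. Since $M\le9N$ and $N_{\rm good}\le S+r+1$, (T) gives the inequality.

For the second, divide each piece into trials. End a trial as bad when its sum reaches $36$, and as good if the piece ends without this happening. In a bad trial, functions planned at its start, of total mass at most $9$, have observed sum at least $36$. By Markov's inequality and (M), this has conditional probability at most $1/2$. Since $S\le37N$ and $N_{\rm good}\le M/8+r+1$, we conclude by (T).
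\end{proof}

For $x\ge1$, an \emph{$x$-conditioning} of $Z$ is the law $Q$ obtained by conditioning on an event in $\sigma(Z)$ of probability at least $e^{-x}$. Auxiliary variables remain independent of $Z$ under $Q$. Since $Q\le e^x\Pb$, Lemma \ref{lem:switch} and Jensen's inequality give
\begin{equation}\label{eq:cond}
\E_QM\le C_0\,\E_Q(S+r+2x),\qquad \E_QS\le C_0\,\E_Q(M+r+2x).
\end{equation}
Masses are always computed with the original marginals $P_i$. We write $\Lambda=\log(e+n/x)$.

The next lemma is the main step, and it needs no decay of $\phi$. Its use of rejection sampling is related to the coupling for smoothed adversaries in \cite{HRS}. Here, however, the conditional laws may be singular, and the second sequence may be dependent.

\begin{lemma}\label{lem:positive}
Let $\G$ be a class of $[0,1]$-valued functions with $\sum_iP_ig\le m$ for all $g\in\G$. Let $Q$ and $Q'$ be $x$-conditionings of $Z$ and $Z'$. Then
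\[
\E_Q\max_{g\in\G}\sum_ig(Z_i)\le C\Lambda\big(m+\E_{Q'}R_{Z'}(\G)\big)+Cx .
\]
\end{lemma}

\begin{proof}
Let $\hat g=\hat g(Z)$ attain the maximum. Call a random set $I\subset\{1,\dots,n\}$ \emph{adapted} if the event $\{i\in I\}$ is determined by the observations and auxiliary variables up to time $i$. We show that every adapted $I$ has an adapted subset $J$ with
\begin{equation}\label{eq:peel}
\E_Q|I|\le C_2(\E_Q|J|+x),\qquad
\E_Q\sum_{i\in J}\hat g(Z_i)\le m+\E_{Q'}R_{Z'}(\G),
\end{equation}
where $C_2\ge1$ is absolute. This suffices. Start from $I_0=\{1,\dots,n\}$ and remove such a subset repeatedly, with new auxiliary variables each time. Then $\E_Q|I_{k+1}|\le(1-1/C_2)\E_Q|I_k|+x$. After $\lceil C_2\Lambda\rceil$ steps, the expected number of remaining indices is at most $Cx$, and each contributes at most $1$.

\emph{Step 1: two records with the same law.}
A record is a sequence $H=(H_1,\dots,H_n)$ whose entries are blanks or signed points $(z,\pm)$. We generate one record from $(Z,I)$ under $Q$ and another from $(Z',\eps)$ under $Q'$.

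Suppose their first $i-1$ entries have been defined and have the same law. For a value $h$ of these entries, put
\[
\nu_i(dz)=Q(i\in I,\ Z_i\in dz\mid H_{<i}=h),\qquad
\nu_i'(dz)=Q'(Z_i'\in dz\mid H_{<i}=h).
\]
Note that we condition only on the record. Let $\eta=1/(2C_0)$. By the Hahn decomposition, choose $U_i$ with $\nu_i\ge P_i$ on $U_i$ and $\nu_i\le P_i$ off $U_i$. Choose $V_i$ with $\nu_i'\le\eta P_i$ on $V_i$ and $\nu_i'\ge\eta P_i$ off $V_i$. Define the measure
\[
\alpha_i=\tfrac\eta2\,\one_{V_i^c}\,(\nu_i\wedge P_i).
\]
Then $\alpha_i\le\nu_i$, $2\alpha_i\le\nu_i'$ and $2\alpha_i\le P_i$. We write $|\cdot|$ for total mass. The spaces are standard Borel, so these objects and the densities below have jointly measurable versions defined for every $h$. We take the densities to have values in $[0,1]$.

The $i$th entries are generated as follows.
\begin{itemize}
\item \emph{From $Z$.} If $i\in I$, then with probability $(d\alpha_i/d\nu_i)(Z_i)$ record $(Z_i,+)$ and put $i$ in $J$. Whenever $i$ is not put in $J$, use fresh randomness to record $(z,-)$, with $z$ drawn from the sub-probability measure $\alpha_i/(1-|\alpha_i|)$. With the remaining probability, record a blank.
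\item \emph{From $Z'$.} With probability $(d(2\alpha_i)/d\nu_i')(Z_i')$, decided without looking at $\eps_i$, record $(Z_i',\eps_i)$. Otherwise record a blank.
\end{itemize}
In both cases, given $h$, each of the outcomes $(dz,+)$ and $(dz,-)$ has probability $\alpha_i(dz)$. The records therefore have the same law. We write $\E$ for expectations of functions of the record. If $r$ is the number of non-blank entries, then
\[
\E r=2\,\E\sum_i|\alpha_i|=2\,\E_Q|J|.
\]

\emph{Step 2: the size of $J$.}
After each non-blank entry, we know which sets $U_i,V_i$ will be used for as long as only blanks follow. Thus $\one_{U_i}$ and $\one_{V_i}$ are switching rules with $r$ switches. The first inequality of \eqref{eq:cond}, applied to $Z'$, gives
\[
\E\sum_iP_i(V_i)\le C_0\Big(\E\sum_i\nu_i'(V_i)+\E r+2x\Big)
\le\frac12\,\E\sum_iP_i(V_i)+C_0(\E r+2x).
\]
Since $|\nu_i\wedge P_i|\le(2/\eta)|\alpha_i|+P_i(V_i)$, we obtain
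\[
A:=\E\sum_i|\nu_i\wedge P_i|\le C(\E r+x).
\]
Both $\nu_i(U_i^c)$ and $P_i(U_i)$ are at most $|\nu_i\wedge P_i|$. The second inequality of \eqref{eq:cond}, applied to $Z$, now gives
\[
\E_Q|I|=\E\sum_i|\nu_i|\le A+\E_Q\sum_i\one_{U_i}(Z_i)\le A+C_0(A+\E r+2x).
\]
This proves the first part of \eqref{eq:peel}.

\emph{Step 3: the sum over $J$.}
Let $\bar g_H=\E_Q[\hat g\mid H]$, an element of the convex hull of $\G$. Let $\Phi(H)$ be the sum of $\pm\bar g_H(z)$ over the entries $(z,\pm)$ of $H$.

Consider the record generated from $Z$. Given all of $Z$, the earlier entries and the event $i\notin J$, a negative entry at time $i$ has law $\alpha_i/(1-|\alpha_i|)\le P_i$. Therefore
\[
\E\Phi(H)\ge\E_Q\sum_{i\in J}\hat g(Z_i)-m .
\]
In the record generated from $Z'$, flipping $\eps_i$ at a blank entry leaves the whole record unchanged. Such indices contribute zero in expectation to $\sum_i\eps_i\bar g_H(Z_i')$. Hence
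\[
\E\Phi(H)=\E_{Q'}\sum_{i=1}^n\eps_i\bar g_H(Z_i')\le\E_{Q'}R_{Z'}(\G).
\]
This proves the second part of \eqref{eq:peel}.
\end{proof}

It remains to split each loss function into a part controlled by Lemma \ref{lem:bern} and a remainder of small mass. We adapt the strategy developed for independent variables by Bednorz and Martynek \cite{BMa} and Talagrand \cite[Chapter 11]{Tal}. Put
\[
D_j=2^jx\quad(j\ge0),\qquad \psi_b(t)=\sum_i\min(t_i^2/b^2,1)\quad(t\in\mathbb R^n,\ b>0).
\]

\begin{lemma}\label{lem:BL}
Let $T$ be a finite family in $\mathbb R^n$, let $R=\E\max_{t\in T}\sum_i\eps_it_i$, and let $\nu$ be a probability measure on $T$. Define
\[
\beta_j(t)=\inf\big\{b>0:\ \nu\{s:\psi_b(s-t)\le D_j\}\ge e^{-D_j}\big\}.
\]
Then $\sum_{j\ge0}D_j\int\beta_j\,d\nu\le CR$.
\end{lemma}

\begin{proof}
The theorem of Bednorz and Lata{\l}a \cite{BL} gives decompositions $t=t'+t''$ such that $\|t''\|_1\le CR$ and the Gaussian width of $\{t':t\in T\}$ is at most $CR$. By the majorizing measure theorem \cite{Tal}, there are partitions of $T$, trivial for $k=0$ and with at most $2^{2^k}$ cells for $k\ge1$, with the following property. For every $t$, the sum over $k$ of $2^{k/2}$ times the diameter of its cell is at most $CR$, where distances are $\|s'-t'\|_2$. After reindexing, the $j$th partition has at most $e^{D_j/2}$ cells, and the diameters $\Delta_j(t)$ satisfy $\sum_j\sqrt{D_j}\,\Delta_j(t)\le CR$.

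Let $a_j(t)=\inf\{b>0:\psi_b(t'')\le D_j/9\}$. The indices $j$ with $2^{k-1}<a_j(t)\le2^k$ satisfy $D_j\le9\psi_{2^{k-1}}(t'')$. Summing these geometric series gives
\[
\sum_jD_ja_j(t)\le18\sum_{k\in\mathbb Z}2^k\psi_{2^{k-1}}(t'')\le C\|t''\|_1\le CR .
\]
Call $t$ exceptional at level $j$ if the points $s$ of its cell with $a_j(s)\le a_j(t)$ have measure less than $e^{-D_j}$. In each cell the exceptional points have measure less than $e^{-D_j}$, as one sees by taking the one with largest $a_j$. Their total measure is thus at most $e^{-D_j/2}$.

We have $\psi_b(s-t)\le3\big(\psi_b(s'-t')+\psi_b(s'')+\psi_b(t'')\big)$. So a non-exceptional $t$ satisfies
\[
\beta_j(t)\le3\Delta_j(t)/\sqrt{D_j}+a_j(t).
\]
By Khinchine's inequality, $T$ has Euclidean diameter at most $CR$, so every $t$ satisfies $\beta_j(t)\le CR/\sqrt{D_j}$. The lemma follows because $\sum_j\sqrt{D_j}\,e^{-D_j/2}\le C$.
\end{proof}

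\begin{lemma}\label{lem:core}
Let $\F$ be a class of $[0,1]$-valued functions with $\sum_iP_if^2\le v$ for all $f\in\F$, and let $x\ge1$. Suppose that
\[
\Pb\Big(\max_{f\in\F}|\Gb(f)|\ge\theta\Big)\ge e^{-x}\qquad\text{and}\qquad
\Pb\big(R_{Z'}(\F)\le\rho\big)\ge e^{-x}.
\]
Then $\theta\le C(\kappa+\Lambda)(\rho+\Lambda x)+C\kappa\sqrt{vx}$.
\end{lemma}

\begin{proof}
We may assume $\rho\ge x$. Let $Q_0$ and $Q'$ be the conditionings on the two events. Let $\hat f(Z)$ maximize $|\Gb(f)|$, and let $\nu$ be its law under $Q_0$.

\emph{Step 1: deterministic nets.}
Put $\Psi_b(u)=\sum_iP_i\min(u^2/b^2,1)$ and $C_1=6C_0$, and define
\[
\bar\beta_j(f)=\inf\big\{b>0:\ \nu\{g:\Psi_b(g-f)\le C_1D_j\}\ge e^{-D_j}/2\big\}.
\]
Let $\beta_j(f)$ be the radii of Lemma \ref{lem:BL} for the vectors $(f(Z_i'))_i$, and evaluate $\psi_b$ on these vectors.

Fix $f$ and $0<b<\bar\beta_j(f)$. If $\Psi_b(g-f)>C_1D_j$, then Lemma \ref{lem:switch} with $r=0$ gives
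\[
Q'\big(\psi_b(g-f)\le D_j\big)\le e^{x}e^{D_j+1-6D_j}\le e^{-3D_j}.
\]
The other functions $g$ have total $\nu$-measure less than $e^{-D_j}/2$. By Markov's inequality, with $Q'$-probability at least $1/2$ we have $\nu\{g:\psi_b(g-f)\le D_j\}<e^{-D_j}$, and hence $\beta_j(f)\ge b$. It follows that $\bar\beta_j(f)\le2\E_{Q'}\beta_j(f)$. By Lemma \ref{lem:BL} and Markov's inequality,
\begin{equation}\label{eq:cost}
\sum_jD_j\bar\beta_j(f)\le C\rho
\end{equation}
on a set of $\nu$-measure at least $3/4$.

Let $b_j=b_j(f)$ be the least integer power of $2$ strictly larger than
\[
\max\Big\{4^{-j}\rho/x,\ \max_{l\le j}4^{l-j}\bar\beta_l(f)\Big\}.
\]
Then $b_{j-1}\le4b_j$. For $f$ satisfying \eqref{eq:cost}, we have $\sum_jD_jb_j\le C\rho$. In particular $4^{-j}\rho/x\le b_j\le C2^{-j}\rho/x$, so $b_j$ takes at most $j+C$ values.

For each $j$, draw a net of $\lceil e^{4D_j}\rceil$ independent points from $\nu$. For a fixed $f$, it contains a function $\pi_jf$ with
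\begin{equation}\label{eq:near}
\Psi_{b_j}(f-\pi_jf)\le C_1D_j
\end{equation}
except with probability at most $\exp(-e^{3D_j}/2)$. These probabilities sum to less than $1/4$. We can therefore fix the nets so that \eqref{eq:cost}, and \eqref{eq:near} for all $j$, hold on a set $\F'\subset\F$ with $\nu(\F')\ge1/2$. On $\F'$, the list $(\pi_lf,b_l)_{l\le j}$ takes at most $e^{CD_j}$ values. Let $Q$ be $Q_0$ conditioned on $\hat f\in\F'$. This is a $2x$-conditioning of $Z$.

\emph{Step 2: the decomposition.}
For $f\in\F'$ and $j\ge1$, put
\[
u_{f,j}=(\pi_jf-\pi_{j-1}f)\,\one\{|\pi_lf-\pi_{l-1}f|\le5b_l\text{ for }1\le l\le j\}.
\]
Let $u_f=\sum_{j\ge1}u_{f,j}$ and $e_f=f-\pi_0f-u_f$. By \eqref{eq:near} and $b_{j-1}\le4b_j$,
\begin{equation}\label{eq:incr}
|u_{f,j}|\le5b_j,\qquad\sum_iP_iu_{f,j}^2\le Cb_j^2D_j .
\end{equation}
In particular the series converges uniformly. It telescopes at each point, so $\pi_0f+u_f$ takes values in $[0,1]$ and $|e_f|\le1$.

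Let $E_j=\{|f-\pi_jf|>b_j\}$, so that $\sum_iP_i(E_j)\le C_1D_j$. At a point outside every $E_j$, we have $e_f=0$. If the first of these sets containing the point is $E_l$ with $l\ge1$, then
\[
|e_f|\le b_{l-1}+5\sum_{k\ge l}b_k\le9\sum_{k\ge l}b_k .
\]
Consequently,
\begin{equation}\label{eq:mass}
\sum_iP_i|e_f|\le C_1x+9C_1\sum_{l\ge1}D_l\sum_{k\ge l}b_k\le C\rho .
\end{equation}

\emph{Step 3: the regular part.}
Let $y\ge0$. Apply Lemma \ref{lem:bern} to each $u_{f,j}$, using \eqref{eq:incr} and the deviation parameter $CD_j+y$, and take a union bound. With probability at least $1-e^{-y}$, all $f\in\F'$ satisfy
\[
|\Gb(u_f)|\le C\kappa\sum_jb_j(D_j+y)\le C\kappa\rho(1+y/x).
\]
Similarly, $\max_{\F'}|\Gb(\pi_0f)|\le C\kappa(\sqrt{vx}+x)(1+y/x)$ with probability at least $1-e^{-y}$. The argument for $u_f$ also applies to the sequence $(Z_i',\eps_i)$ and the centered, uncorrelated summands $\eps_iu_{f,j}(Z_i')$, with $\kappa_0=1$.

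A tail bound $\Pb(\xi>a(1+y/x))\le e^{-y}$ for all $y\ge0$ implies that $\xi$ has mean at most $4a$ under any $2x$-conditioning. Thus
\begin{gather}
\E_Q\max_{f\in\F'}|\Gb(\pi_0f+u_f)|\le C\kappa(\rho+\sqrt{vx}),\label{eq:regular}\\
\E_{Q'}\max_{f\in\F'}\Big|\sum_i\eps_iu_f(Z_i')\Big|\le C\rho .\label{eq:signed}
\end{gather}

\emph{Step 4: the remainder.}
Let $\G=\{|e_f|:f\in\F'\}$ and $S'=\E_{Q'}\max_{g\in\G}\sum_ig(Z_i')$. Divide $\G$ into at most $e^{Cx}$ classes according to $\pi_0f$. Subtracting a fixed function does not change Rademacher complexity. So by contraction, each class has complexity at most
\[
R_{Z'}(\F)+\E_\eps\max_{f\in\F'}\Big|\sum_i\eps_iu_f(Z_i')\Big|.
\]
By \eqref{eq:union} and \eqref{eq:signed}, $\E_{Q'}R_{Z'}(\G)\le C(\rho+\sqrt{xS'})$.

Apply Lemma \ref{lem:positive}, using \eqref{eq:mass}, with $(Z',Q')$ in both roles. This gives $S'\le C\Lambda(\rho+\sqrt{xS'})$, so $S'\le C\Lambda(\rho+\Lambda x)$. It follows that $\E_{Q'}R_{Z'}(\G)\le C(\rho+\Lambda x)$. A second application, to $(Z,Q)$ and $(Z',Q')$, gives
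\[
\E_Q\max_{f\in\F'}\sum_i|e_f(Z_i)|\le C\Lambda(\rho+\Lambda x).
\]
Since $\theta\le\E_Q|\Gb(\hat f)|$, adding this to \eqref{eq:mass} and \eqref{eq:regular} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We return to general $\tau$ and first take $\F=\F_\ell$ finite. Divide time into consecutive blocks of length $\tau$, the last possibly shorter. We treat the odd blocks and the even blocks separately. Each family is a sequence of length $n'\le2n/\tau$ whose $k$th mixing coefficient is at most $\phi(k\tau)$. The lemmas therefore apply to it, with constant at most $\kappa$.

To $f\in\F$ associate the $[0,1]$-valued block function $\bar f=\tau^{-1}\sum_{i\in\text{block}}f(Z_i)$. Let $R_{\rm bl}$ denote unnormalized Rademacher complexity on the chosen blocks, and let $Z_I$ be the observations in them. We claim that
\begin{equation}\label{eq:block}
R_{\rm bl}(\bar\F)\le C\tau^{-1/2}R_{Z_I}(\F)\le C\tau^{-1/2}R_Z(\F).
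\end{equation}
Indeed, let the sign of a block be the majority of its signs $\eps_i$, with ties broken by a fair coin. Given the block signs, the mean of $\eps_i$ is the sign of its block times a number that depends only on the block length. This number is at least $c/\sqrt\tau$ by Khinchine's inequality. Jensen's inequality and contraction give \eqref{eq:block}.

Let $x=\log(6/\delta)$. If $x\le n'$, then $\Lambda=\log(e+n'/x)$ satisfies $\Lambda^2x\le C\sqrt{n'x}$. Take any $Z'$ and $\rho$ satisfying the second hypothesis of Lemma \ref{lem:core}. That lemma, with $v=n'$, shows that with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:blockgap}
\max_f|\Gb(\bar f)|\le C(\kappa+\log n)\rho+C\kappa\sqrt{n'x}.
\end{equation}
For $x>n'$ this is trivial. We make two choices of $Z'$.
\begin{itemize}
\item Let $Z'$ have the law of the block sequence, and let $\rho$ be the least number with $\Pb(R_{\rm bl}(\bar\F)\le\rho)\ge e^{-x}$. With probability at least $1-e^{-x}$, we have $\rho\le R_{\rm bl}(\bar\F)\le C\tau^{-1/2}n\Rad_Z(\F)$.
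\item Let $Z'$ consist of independent blocks with the same marginal laws, and let $\rho=2\E R_{Z'}(\bar\F)$. For each $a\le\tau$, the $a$th entries of these blocks are distributed as a subsample of $Z^*$. Subadditivity of the supremum and Jensen's inequality give $\rho\le2n\Rad_n^{\rm ind}(\F)$.
\end{itemize}
Multiply \eqref{eq:blockgap} by $\tau/n$ and add the two families of blocks. The total failure probability is at most $6e^{-x}=\delta$. Since $|\Pi f-P_if|\le\mu_i$, the theorem follows for finite classes.

For a general class, exhaust its countable subclass by finite sets, keeping the complexities of the full class on the right-hand side. The failure events increase and each has probability at most $\delta$. Bounded convergence extends the inequality to pointwise limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\Pi$ be uniform on $[0,1)$, and divide this interval into $n^4$ equal cells. Given $N\le n$, let $\F_n$ consist of the functions $1-\one_E$, where $E$ is a union of at most $N$ cells.

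For (a), repeat each of $n/s$ independent uniform points $s$ times in succession, and take $N=n$. Then $\phi(k)=1$ for $k<s$ and $\phi(s)=0$. Choosing $E$ to cover the sample gives a gap of at least $1-n^{-3}$. Every function is constant on each run of repetitions, so
\[
\Rad_Z(\F_n)\le\frac1s\,\E(\eps_1+\dots+\eps_s)^+\le\frac1{2\sqrt s}.
\]

Part (b) uses long regeneration cycles, a known source of logarithms in inequalities for Markov chains \cite{Ada}. Start from $\Pi$. At each step, draw a fresh uniform point with probability $1/s$, and otherwise keep the current point. Then $\phi(k)=(1-1/s)^k$ for $k<n$. Hence $\tau\le2s$ and $\phi(2^j\tau)\le4^{-2^j}$, so $\kappa\le C$.

Take $N=\lceil n^{3/4}\rceil$. An independent sample occupies $n$ distinct cells with probability at least $1-n^{-2}$, so $\Rad_n^{\rm ind}(\F_n)\le N/n+n^{-2}$.

Now take $\lfloor n/k\rfloor$ disjoint windows of length $k=\lfloor(s/8)\log n\rfloor$. Independently, each contains no refresh with probability at least $4^{-k/s}\ge n^{-1/5}$. With probability tending to one, at least $N$ windows contain no refresh. Choosing their cells gives
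\[
\operatorname{gap}(\F_n)\ge Nk/n-n^{-3},
\]
which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:nn}}

Fix $\gamma$ and positive numbers $s_i,b_i$. Let $\mathcal U$ be the class of ramp losses of networks with $\|A_i\|_S\le s_i$ and $\|A_i^T\|_{2,1}\le b_i$. It satisfies our measurability assumption, by continuity in the weights. Put $T=(\prod_ip_is_i)(\sum_i(b_i/s_i)^{2/3})^{3/2}$. We quote two deterministic estimates.

\begin{lemma}[{\cite[Theorem 3.3 and proof of Lemma A.8]{BFT}}]\label{lem:BFT}
For any $m$ points $z_i=(x_i,y_i)$,
\[
R_z(\mathcal U)\le C+\frac{CT}\gamma\Big(\sum_i\|x_i\|_2^2\Big)^{1/2}\log(2W)\log(2m).
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.2]{SST}, for the square loss}]\label{lem:SST}
Let $\mathcal U_0$ be a class of $[0,1]$-valued functions and let $a\ge1$. Suppose $R_z(\mathcal U_0)\le a\sqrt m$ for every $m$-tuple $z$ in its domain. Then for every such tuple,
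\[
R_z(\{u^2:u\in\mathcal U_0\})\le Ca\log^2(2m)\Big(\sup_{u\in\mathcal U_0}\sum_iu(z_i)^2\Big)^{1/2}.
\]
\end{lemma}

The ramp loss equals $1$ at every misclassified point. So Theorem \ref{thm:main} and Lemma \ref{lem:BFT} give \eqref{eq:slow} for the fixed parameters, with $T$ and $\log(2/\delta)$ in place of $T_{\mathcal A}$ and $\Gamma$.

For \eqref{eq:fast}, also fix $B_0>0$ and $x\ge1$, and put
\[
D=x+\big(1+\gamma^{-2}B_0^2T^2\log^2(2W)\big)\log^6(2n),\qquad D^*=\kappa^2D\log^3(2n).
\]
As before, it suffices to treat a finite class $\F\subset\{u^2:u\in\mathcal U\}$. Consider one of the two families of blocks. Let $\Omega$ be the event that all inputs in these blocks have norm at most $B_0$. For $v\ge1$, let $\bar\F_v$ consist of the block functions $\bar f$ whose expected sum over the blocks is at most $v$. We may assume this class is non-empty, and we let $S_v$ be the largest observed sum of one of its members. By \eqref{eq:block} and Lemmas \ref{lem:BFT} and \ref{lem:SST},
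\begin{equation}\label{eq:local}
R_{\rm bl}(\bar\F_v)\le C\sqrt{DS_v}\qquad\text{on }\Omega .
\end{equation}

Suppose the event $\Omega\cap\{\max_{\bar\F_v}|\Gb(\bar f)|\ge\theta\}$ has probability at least $e^{-x}$, and let $Q$ be the conditioning on it. Lemma \ref{lem:positive} with $Q'=Q$, together with \eqref{eq:local}, gives
\[
\E_QS_v\le C\log n\,\big(v+\sqrt{D\,\E_QS_v}\big)+Cx .
\]
Hence $\E_QS_v\le C(v\log n+D\log^2n)$. By \eqref{eq:local} and Markov's inequality, the event
\[
R_{\rm bl}(\bar\F_v)\le C\big(\sqrt{vD\log n}+D\log n\big)
\]
has unconditional probability at least $e^{-x}/2$. Since $\bar f^2\le\bar f$, Lemma \ref{lem:core} applies with this $v$ and with $x+1$ in place of $x$. It yields $\theta\le C(\sqrt{vD^*}+D^*)$.

Apply this to all powers of two $v\in[1,2n]$ and to both families of blocks, with $x=\log(Cn/\delta)$. Multiply by $\tau$ and add. With probability at least $1-\delta$, if $B\le B_0$, then every $u\in\mathcal U$ satisfies
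\[
M_u\le S_u+C\sqrt{\tau D^*M_u}+C\tau D^*,
\qquad M_u=\sum_iP_iu^2,\quad S_u=\sum_iu(Z_i)^2 .
\]
Solving for $M_u$ gives $M_u\le S_u+C\sqrt{\tau D^*S_u}+C\tau D^*$. We have $M_u\ge n(\operatorname{err}(F_{\mathcal A})-\bar\mu)$ and $S_u\le n\widehat{\mathcal L}_\gamma(F_{\mathcal A})$. This proves \eqref{eq:fast} for the fixed parameters.

Finally, let each of $\gamma,B_0,s_i,b_i$ range over the grid $\{e^{k/L}:k\in\mathbb Z\}$. At the grid point with indices $(k_l)$, allow each of the two inequalities the failure probability $\frac\delta2\prod_l(2+|k_l|)^{-3}$. The total is at most $\delta$. Given a network and a margin, round the margin down, and round $B$ and the matrix norms up. The empirical ramp loss does not increase, while $T_{\mathcal A}/\gamma$ and $B$ increase by at most an absolute factor. The logarithm of the inverse failure probability at this grid point is at most $C\Gamma$. \qed

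\section{Discussion and conclusion}

We have shown that, whenever $\sum_j\sqrt{\phi(2^j)}<\infty$, a $\phi$-mixing sample satisfies the Rademacher bound of an independent sample up to a factor $O(\log n)$. This order cannot be improved, even for geometrically mixing data. The same upper bound holds with the complexity of the observed sequence. Any deterministic Rademacher estimate for another architecture can therefore be inserted directly into Theorem \ref{thm:main}. For feed-forward networks, localization also gives the fast rate of Theorem \ref{thm:nn}.

Some questions remain. Theorem \ref{thm:lower} proves that $\log n$ is optimal in front of $\Rad_n^{\rm ind}$, but we do not claim this for $\Rad_Z$. We have not optimized the absolute constants or the power of $\log n$ in \eqref{eq:fast}. Evaluating the bounds also requires upper bounds on $\tau$ and $\kappa$, and it would be useful to have conditions under which these can be estimated from the data.

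\begin{thebibliography}{99}\small
\bibitem{ACN} B. Ab\'el\`es, E. Clerico and G. Neu. Generalization bounds for mixing processes via delayed online-to-PAC conversions. \emph{ALT}, 2025. arXiv:2406.12600.
\bibitem{Ada} R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. \emph{Electron. J. Probab.} 13, 2008.
\bibitem{AW} P. Alquier and O. Wintenberger. Fast rates in learning with dependent observations. arXiv:1202.4283, 2012.
\bibitem{BFT} P. L. Bartlett, D. J. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. \emph{NeurIPS}, 2017. arXiv:1706.08498.
\bibitem{BM02} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 2002.
\bibitem{BL} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.} 180, 2014.
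\bibitem{BMa} W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. \emph{Ann. Probab.} 50, 2022.
\bibitem{DM} N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978, 2024.
\bibitem{DNH} Q. H. Do, B. T. Nguyen and L. S. T. Ho. A generalization bound of deep neural networks for dependent data. arXiv:2310.05892, 2023.
\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. arXiv:2102.08446, 2021.
\bibitem{Ibr62} I. A. Ibragimov. Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7, 1962.
\bibitem{Ibr75} I. A. Ibragimov. A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 1975.
\bibitem{KO} W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.
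\bibitem{KKM} M. Kohler, A. Krzy\.zak and V. Molinero R\"omer. Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718, 2026.
\bibitem{KM} V. Kuznetsov and M. Mohri. Generalization bounds for non-stationary mixing processes. \emph{Mach. Learn.} 106, 2017.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Mau} A. Maurer. Generalization for slowly mixing processes. arXiv:2305.00977, 2023.
\bibitem{MR} M. Mohri and A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. \emph{NeurIPS}, 2008.
\bibitem{Pel} M. Peligrad. An invariance principle for $\phi$-mixing sequences. \emph{Ann. Probab.} 13, 1985.
\bibitem{Sam} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28, 2000.
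\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems}, 2nd edition. Springer, 2021.
\bibitem{Ute} S. A. Utev. On the central limit theorem for $\phi$-mixing arrays of random variables. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{Yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 1994.
\end{thebibliography}

\end{document}
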